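# The Robustness Margin of AC Optimal Power Flow with Continuous Recourse Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generators must respond to uncertain loads without violating operational limits. The robust convex restriction of Lee, Turitsyn, Molzahn, and Roald certifies one dispatch point, with a prescribed response, against an ellipsoid of loads. In this paper, we determine how far this certificate can be improved by letting the dispatch depend continuously on the loads. We show that finitely many overlapping restrictions certify every radius below the best margin of a strictly feasible continuous policy. We then prove that no algorithm approximates this margin within any computable function of the number of buses, and that the number of restrictions needed has no computable bound. Both lower bounds hold with two uncertain loads at voltage-regulated buses, three adjustable generators including the slack, and fixed voltage setpoints. The hard networks use finely tuned overvoltage limits, and their power flow solution is unique within the limits. The dimensions are sharp: with one uncertain injection or one free setpoint, this margin is computable on every network.

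## I. Introduction

Robust optimal power flow (OPF) seeks a way to operate a grid that remains feasible throughout an uncertainty set. The size of the largest such set is the robustness margin. Lee et al. [1] bound this margin from below by a convex program that guarantees both power flow solvability and the operational limits. Their bound is conservative because it uses a single linearization point and prescribes the generators' response. The natural remedy is to divide the uncertainty set, build a restriction on each part, and interpolate the resulting dispatches. This paper studies what that remedy can achieve.

### A. Literature Review

*1) Recourse in Robust AC OPF:* Existing methods use affine policies [4], polynomial expansions [5], or successive affine approximations of the state [6]. Partitioning the uncertainty set, with jumps allowed between the parts, is known as finite adaptability [7]. AC feasibility is strongly NP-hard [8], and robust feasibility of nonlinear gas flows is coNP-hard [9]. Both of these problems are decidable. Undecidable robust linear problems are known with integer variables and decision-dependent uncertainty [10]. We are not aware of a published undecidability result for robust AC OPF.

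*2) Existence of Continuous Maps:* Čadek et al. [11] prove that the extension of maps from four-dimensional complexes into the 2-sphere is undecidable. Franek and Krčál [12] deduce that robust solvability of systems of equations is undecidable. These are the closest precedents for our lower bound. Neither covers maps from a plane to a plane, which is the setting of two loads and two setpoints.

For that setting we combine three existing ideas. The first is the translation of section problems into fundamental groups [13]. The second is Mihailova's subgroup of a product of free groups, which Makanina applied to braid groups [14]. The third is Brooks's counting function, which Karlhofer adapted to be invariant under automorphisms of the factors of a free product [15].

### B. Contribution

The 9-bus example of [1] has three generators and two uncertain loads. Fig. 1 of that paper shows two oval holes in its feasible set, both caused by upper voltage limits. We show that sufficiently many holes of this kind make the design of recourse undecidable, with no further adjustable generators or uncertain loads. The main contributions are as follows.

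1. Finitely many restrictions from [1] certify every radius below the margin of strictly feasible continuous recourse (Theorem 1).
2. With two uncertain injections and two free setpoints, this margin cannot be approximated within any computable function of the number of buses (Theorem 2). There is also no computable bound on the number of restrictions, the polynomial degree, or the neural network size needed for such an approximation (Corollary 1).
3. With one uncertain injection or one free setpoint, this margin is computable (Theorem 3). This settles its computability for every pair of positive dimensions.

Section II gives the model, and Section III defines continuous recourse and its certificates. Section IV constructs the hard networks. Section V derives the limits on algorithms, and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model and Preliminaries

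### A. Notation

We use the AC model of [1] on $n$ buses, with finite limits on generation, voltages, angle differences, and line flows. Data are rational, and angle limits are specified by their squared tangents. One slack generator balances the system. Section V-B treats distributed slack.

The vector $w\in\mathbb R^d$ contains the deviations of the uncertain injections. It lies in
$$\mathcal W(\gamma)=\{w: w^T\Sigma^{-1}w\le\gamma^2\},\qquad \Sigma\succ0 .$$
The dispatch $u\in\mathbb R^m$ contains the *free setpoints*. These are the non-slack active outputs and the voltage setpoints whose lower and upper limits differ. If the voltage setpoints are fixed, there are $m+1$ adjustable generators. Norms are Euclidean, and paths are composed from left to right.

### B. Feasibility and Robust Convex Restriction

A pair $(w,u)$ is *feasible* if the power flow equations have a solution within the limits. It is *strictly feasible* if some solution has a nonsingular Jacobian and meets every limit strictly, except the limits that fix a setpoint. Denote these sets by $\Omega$ and $\Omega^\circ$. Both are semialgebraic, as rectangular voltage coordinates show. The set $\Omega^\circ$ is open by the implicit function theorem.

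The *robust convex restriction* [1, Thm. 2] is built from a base solution and an ellipsoid $W$. It is a convex set $U$ of dispatches with $W\times U\subseteq\Omega$. It requires a box of states that respects the limits and is mapped into itself by a Newton-type map. We assume that its envelopes are smooth and tangent to the nonlinear terms at the base point, as those of [2], [3] are.

### C. Results Used Without Proof

- **(F1)** First-order sentences over the reals with algebraic coefficients are decidable. Projections, cylindrical decompositions, and connected components of semialgebraic sets are computable [16].
- **(F2)** For a semialgebraic subset of $\mathbb R\times\mathbb R^m$, finitely many points divide $\mathbb R$ into open intervals $I$ over which the set is a product $I\times Y$. The identification is a semialgebraic homeomorphism that preserves the first coordinate (Hardt's theorem [16]). The theorem holds over the real algebraic numbers, so these data can be found by enumeration and (F1).
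- **(F3)** There is a finitely presented group $G$ for which no algorithm decides whether a given word equals $1$ [17].
- **(F4)** Let $\mathrm{Conf}_\nu$ be the space of ordered $\nu$-tuples of distinct points in the plane. Forgetting the last point is a fiber bundle $\mathrm{Conf}_{\nu+1}\to\mathrm{Conf}_\nu$. The fundamental group of its fiber embeds as a normal subgroup of $\pi_1(\mathrm{Conf}_{\nu+1})$ [18].

## III. Robust Feasibility with Continuous Recourse: Definition and Problem Formulation

### A. Robustness Margin

**Definition 1.** A *policy* on $\mathcal W(\gamma)$ is a continuous map $\pi:\mathcal W(\gamma)\to\mathbb R^m$. It is feasible if its graph lies in $\Omega$, and strictly feasible if its graph lies in $\Omega^\circ$. The margins $\gamma^*$ and $\gamma^\circ$ are the suprema of the radii that admit a feasible and a strictly feasible policy, respectively. An empty supremum is zero.

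Continuity prevents an arbitrarily small change in load from demanding a jump in generation. Clearly $\gamma^\circ\le\gamma^*$, and our lower bounds apply to both margins.

### B. Certificates from Several Restrictions

**Definition 2.** A *patch certificate* of radius $\gamma$ and size $K$ consists of closed ellipsoids $W_1,\dots,W_K$ that cover $\mathcal W(\gamma)$ and convex sets $U_j$ with $W_j\times U_j\subseteq\Omega$, such that
$$\bigcap_{j:\,w\in W_j}U_j\ne\emptyset\qquad\text{for all }w\in\mathcal W(\gamma).\tag{1}$$

The certificate of [1] with a single slack has $K=1$. Once the ellipsoids and base points are chosen, checking (1) for the restrictions of [1] takes one convex feasibility problem per pattern of overlap.

**Theorem 1** (Completeness of Patch Certificates). A patch certificate of radius $\gamma$ yields a feasible policy on $\mathcal W(\gamma)$. Conversely, every radius $\gamma<\gamma^\circ$ has a patch certificate in which each $U_j$ is a robust convex restriction of [1].

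The proof is in Appendix A. As $K$ grows, the best certified radius therefore converges to a value in $[\gamma^\circ,\gamma^*]$. We next show that this convergence has no computable rate.

## IV. Construction of the Hard Networks

### A. Holes from Overvoltage Limits

Let $\kappa=d+m$. A *junction network* has *terminals* $0,\dots,\kappa$, which are pairwise joined by lines and have voltage magnitude fixed at $1$. Terminal $0$ is the slack. The net active injections at the other terminals form the vector $\xi=(w,u)$, and $\Sigma=I$.

Every remaining bus is a *junction*, meaning a PQ bus with zero injection that is joined to each terminal. We require the following properties.

- All lines have positive resistance and reactance and an angle limit of $30^\circ$. There are no shunts or transformers.
- Each junction has lower voltage limit $0.9$ and an upper limit in $[0.99,1.01]$.
- Eliminating the junctions by Kron reduction [19] leaves the admittance $y=1-3\mathrm i$ between every pair of terminals.

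A junction with identical lines has the average of the terminal phasors as its voltage. Its magnitude is largest when the phasors align, so an upper limit removes an oval around that operating point. Small changes in the lines' impedance angles move the oval to any nearby location.

**Lemma 1.** In a junction network, each $\xi$ has at most one state within the limits. Moreover, there are rational constants $\rho>0$ and $C\ge1$, depending only on $\kappa$, with the following property. Given rational points $\xi_1,\dots,\xi_L\in Q=[-\rho,\rho]^\kappa$, a rational $s\in(0,\rho]$, and rational limits on $u$, one can compute a junction network with $L$ junctions in which:

1. every $\xi\in Q$ within distance $s$ of some $\xi_l$ is infeasible;
2. every $\xi\in Q$ farther than $Cs$ from all $\xi_l$ is strictly feasible, provided that $u$ is strictly within its limits.

The proof is in Appendix B. We will use these holes to surround forbidden points that move through the dispatch plane as $w$ varies.

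### B. An Equation for Moving Points

Fix the group $G$ of (F3), and let $H$ be the free group on its generators $a_1,\dots,a_r$. In the interior of $D=[0,1]^2$, choose a set $S$ of $r$ rational points and one further rational point $z$. Identify $H$ with $\pi_1(D\setminus S,z)$, representing the generators by rational polygonal loops in the interior of $D$.

The *rest configuration* $c^0=(S,z,-S,-z)$ has $\nu=2r+2$ points. Define
$$E=\pi_1\big(\mathrm{Conf}_{\nu+1},(c^0,0)\big),\qquad F=\pi_1(\mathbb R^2\setminus c^0,0).$$
The first $\nu$ points are forbidden dispatches, and the last point is the actual dispatch. By (F4), $F$ is a normal subgroup of $E$.

Moving $z$ along a loop $\eta$ and $-z$ along a loop $-\eta'$, with all other points fixed, defines a homomorphism $\iota:H\times H\to E$. Let $t_1,\dots,t_k$ be the images under $\iota$ of Mihailova's generators. These are the pairs $(a_j,a_j)$ and the pairs $(1,\varrho)$, where $\varrho$ is a relator of $G$.

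Fix a simple path $\ell$ from $0$ to $z$ in $D\setminus S$. Let $\beta\in F$ follow $\ell$ almost to $z$, circle $z$ once, and return. Let $\beta'$ be its image under $u\mapsto-u$. For a word $h\in H$, put
$$N=12k+13,\qquad g=(\beta\beta')^N,\qquad\lambda=\iota(1,h).$$

**Lemma 2.** The equation
$$t_1\cdots t_k\,\lambda g\lambda^{-1}=(x_1t_1x_1^{-1})\cdots(x_kt_kx_k^{-1})\,(x_{k+1}gx_{k+1}^{-1})\tag{2}$$
has a solution $x_1,\dots,x_{k+1}\in F$ if and only if $h=1$ in $G$.

The proof is in Appendix C.

### C. Obstacles to Continuous Recourse

Equation (2) describes a policy on a rectangle of loads from which $k+1$ windows have been removed. The left side is the motion along the outer boundary. The factors on the right are the motions around the windows, and the unknowns describe how the policy reaches each window.

**Lemma 3.** Let $d,m\ge2$. From $h$ one can compute an integer $R\ge3$, a rational $\delta\in(0,1)$, and a compact semialgebraic set $Z\subseteq\{\|w\|\le R\}\times[-3,3]^m$ with the following properties.

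1. If $h=1$ in $G$, some continuous map $\mathbb R^d\to[-2,2]^m$ has its graph at distance at least $\delta$ from $Z$.
2. If $h\ne1$ in $G$, the graph of every continuous map $\{\|w\|\le R\}\to[-3,3]^m$ meets $Z$.
3. For every $w$, some $u\in[-2,2]^m$ satisfies $\operatorname{dist}((w,u),Z)\ge\delta$.

The proof is in Appendix D.

## V. Limits on Algorithms for Robust OPF Problems

### A. Maximizing the Robustness Margin

**Theorem 2** (Undecidability of Continuous Recourse). Fix $d,m\ge2$ and a computable function $f$ from positive integers to positive integers. Let $\rho$ be as in Lemma 1. No algorithm distinguishes the following two cases for junction networks with $n$ buses:

- **(a)** There is a strictly feasible policy on $\mathcal W(\rho)$.
- **(b)** There is no feasible policy on $\mathcal W(\rho/f(n))$.

This holds even if every $w\in\mathcal W(\rho)$ is promised to have a strictly feasible dispatch.

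The proof is in Appendix E. Because of the promise, solving the OPF problem separately for each scenario reveals no infeasibility in either case.

**Corollary 1.** For the same $d$, $m$, and $f$:

1. No algorithm approximates $\gamma^\circ$ or $\gamma^*$ within a factor $f(n)$ on all junction networks.
2. Some junction network has $\gamma^\circ\ge\rho$, yet admits none of the following on $\mathcal W(\rho/f(n))$: a patch certificate of size at most $f(n)$, a feasible polynomial policy of degree at most $f(n)$, or a feasible ReLU network policy with at most $f(n)$ neurons.

*Proof.* For the first claim, apply Theorem 2 with $2f^2$ in place of $f$. An approximation would be at least $\rho/f(n)$ in case (a) and at most $\rho/(2f(n))$ in case (b), so it would distinguish them.

For the second claim, take a patch certificate and choose one point of the intersection (1) for each pattern of overlap. Replace $U_j$ by the convex hull of the points chosen for patterns that contain $j$. This preserves the certificate, so polytopes with at most $2^K$ vertices suffice.

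The existence of one of the three listed objects is therefore a first-order sentence, which is decidable by (F1). The sentence is false in case (b), by Theorem 1. If it were always true in case (a), it would distinguish the two cases. ∎

The sets $U_j$ here are arbitrary convex sets. Tighter envelopes or different self-mapping sets therefore cannot avoid the lower bound.

### B. Distributed Slack

The authors of [1] propose optimizing the participation factors in future work. The next result shows that case (b) also excludes every policy that uses them.

**Proposition 1.** In a junction network, let the adjustable generators follow $p_{\rm g}=p_{\rm ref}(w)+\alpha\Delta$. Here $p_{\rm ref}$ is continuous, $\alpha\ge0$ sums to one, and $\Delta$ is the imbalance. If every $w\in\mathcal W(\gamma)$ has a state within the limits, then there is a feasible policy on $\mathcal W(\gamma)$.

*Proof.* For two such states with the same $w$, each terminal injection differs by zero or by $\alpha_i(\Delta-\Delta')$. These differences cannot take both signs. By the comparison property in Appendix B, the terminal angles coincide. The angles are thus a function of $w$ with a closed graph and values in a compact set, so they are continuous. The resulting outputs of the non-slack generators form a feasible policy. ∎

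### C. Computable Cases

**Theorem 3** (Sharpness of the Dimensions). Suppose that $d=1$ or $m=1$. For every network and rational $\gamma\ge0$, it is decidable whether a strictly feasible policy exists on $\mathcal W(\gamma)$. Hence $\gamma^\circ$ can be computed to any accuracy by bisection.

The proof is in Appendix F.

## VI. Conclusion

Overlapping robust convex restrictions approach the margin of strictly feasible continuous recourse. That margin is computable in general exactly when $\min(d,m)=1$. For $d,m\ge2$, neither this refinement nor any other algorithm guarantees a computable fraction of it in terms of the number of buses.

These are worst-case results. The hard networks have many junctions, and their holes correspond to very small voltage violations. The single-dispatch problem of [1] remains decidable by (F1). Our lower bounds also do not cover controllers with memory, radial networks, or limits that may be exceeded by a fixed tolerance. These settings are natural candidates for positive guarantees.

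## Appendix

### A. Proof of Theorem 1

We use a standard gluing argument [20]. Let $T(w)\subseteq\mathbb R^m$ be convex for each $w$ in a compact set. Suppose that each $w$ has a point $u_w$ that belongs to $T(w')$ for all $w'$ near $w$. Take a finite subcover of these neighborhoods and a subordinate partition of unity $\{\phi_j\}$. Then $\pi(w)=\sum_j\phi_j(w)u_{w_j}$ is continuous and lies in $T(w)$.

Given a certificate, let $T(w)$ be the intersection in (1). The ellipsoids are closed, so a point $w'$ near $w$ belongs only to ellipsoids that contain $w$. Hence $T(w)\subseteq T(w')$, and gluing gives a feasible policy.

Conversely, let $\pi$ be strictly feasible on $\mathcal W(\gamma)$. Fix $w_0$, put $u_0=\pi(w_0)$, and build the restriction at a solution that witnesses strict feasibility. Use the ellipsoid $w_0+\mathcal W(\gamma_0)$ and a state box of half-width $\epsilon$.

At $\epsilon=\gamma_0=0$ and $u=u_0$, the self-mapping inequalities of [1, Thm. 1] hold with equality. The nonlinear residual has zero derivative in the state at the base point, and its envelopes are tangent there. The bounds on the image of the box therefore move by $O(\epsilon^2+\|u-u_0\|+\gamma_0)$, while the faces of the box move outward by $\epsilon$.

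These inequalities hold if we first choose $\epsilon$ small and then choose $\gamma_0>0$ and $\|u-u_0\|$ small. The operational inequalities hold by strictness and continuity. Thus the restriction contains a ball around $u_0$.

Decreasing $\gamma_0$ only enlarges the restriction, so we may assume that $\pi$ maps the part of the ellipsoid in $\mathcal W(\gamma)$ into that ball. Finitely many such ellipsoids cover $\mathcal W(\gamma)$, and $\pi(w)$ belongs to the intersection (1). ∎

### B. Proof of Lemma 1

*Uniqueness.* In a state within the limits, each junction has nonzero voltage and zero power injection, so its current injection is zero. Kron reduction is then exact. With $\theta_0=0$, the terminal injections are
$$p_j(\theta)=\sum_{j'\ne j}\psi(\theta_j-\theta_{j'}),\qquad\psi(\varphi)=1-\cos\varphi+3\sin\varphi .$$
Let $\Theta$ be the set of angle vectors with all $|\theta_j-\theta_{j'}|\le\pi/6$. On this range, $\psi'>0$.

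This gives a *comparison property*. If $\theta\ne\theta'$ in $\Theta$, then $p_j(\theta)>p_j(\theta')$ at an index that maximizes $\theta_j-\theta'_j$. Indeed, all angle differences at that terminal weakly increase, and at least one increases strictly. The reverse inequality holds at a minimizing index. One of these two indices is nonzero, so $p=(p_1,\dots,p_\kappa)$ is injective on $\Theta$. The terminal voltages determine the junction voltages, which proves uniqueness.

*Constants.* The Jacobian of $p$ is strictly diagonally dominant on $\Theta$, and $p(0)=0$. Choose $\rho$ so that the inverse $\theta(\xi)$ is bi-Lipschitz on $2Q$ and satisfies $|\theta_j|\le0.01$ there. For $\xi,\xi^*\in2Q$, let $\vartheta=\theta(\xi)-\theta(\xi^*)$ and define $\Phi\ge0$ by
$$\Phi(\xi,\xi^*)^2=(\kappa+1)^2-\Big|\sum_{j=0}^\kappa e^{\mathrm i\vartheta_j}\Big|^2=4\sum_{j<j'}\sin^2\frac{\vartheta_j-\vartheta_{j'}}2 .$$
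Since $\vartheta_0=0$ and $|\vartheta_j|\le0.02$, there is a rational $C_0\ge1$ with
$$C_0^{-1}\|\xi-\xi^*\|\le\Phi(\xi,\xi^*)\le C_0\|\xi-\xi^*\|.\tag{3}$$
Decrease $\rho$ until $3C_0\rho\le0.1$, and set $C=3C_0^2+1$.

*One junction.* Rational points are dense on the unit circle. For each $l$, enumeration therefore finds unit numbers $\zeta_j=e^{\mathrm i\theta_j(\xi^*)}\in\mathbb Q(\mathrm i)$ with $\|\xi^*-\xi_l\|<s$. Join junction $l$ to terminal $j$ by the admittance $\epsilon y\bar\zeta_j$, where $\epsilon=1/(100L)$. Its voltage is
$$V=\frac{\sum_j\bar\zeta_je^{\mathrm i\theta_j}}{\sum_j\bar\zeta_j}.$$
At $\theta=\theta(\xi)$, the limit $|V|\le v^{\max}$ is equivalent to
$$\Phi(\xi,\xi^*)^2\ge(\kappa+1)^2-(v^{\max})^2\Big|\sum_j\bar\zeta_j\Big|^2 .$$
Choose a rational $v^{\max}$ that puts the right side strictly between $(2C_0s)^2$ and $(3C_0s)^2$. The bounds above give $v^{\max}\in[0.99,1.01]$.

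By (3), this limit is violated when $\|\xi-\xi_l\|\le s$. It holds strictly when $\|\xi-\xi_l\|>Cs$.

*Compensation.* Eliminating this junction adds the admittance
$$\epsilon y\,\bar\zeta_j\bar\zeta_{j'}\big/(\bar\zeta_0+\dots+\bar\zeta_\kappa)$$
between terminals $j$ and $j'$. Give the direct line between them the admittance $y$ minus the sum of these terms over all junctions. The reduced admittance is then exactly $y$. The correction has modulus at most $|y|/100$, and each $\zeta_j$ has angle at most $0.01$ in absolute value. All resistances and reactances are therefore positive.

*Remaining conditions.* For $\xi\in Q$, each junction has $|V|\ge\cos0.02>0.9$, and all line angles are at most $0.04$ radians in absolute value. Choose the reactive, line flow, and slack limits too large to be reached.

The junction blocks of the full Jacobian are nonsingular, because $V\ne0$, the injected current is zero, and $\sum_j\bar\zeta_j\ne0$. Eliminating these blocks and the slack output leaves the Jacobian of $p$, which is nonsingular. ∎

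### C. Proof of Lemma 2

*Sufficiency.* For $e\in E$, write $[e]=\{xex^{-1}:x\in F\}$. Every $v\in F$ satisfies $v[e]=[e]v$, so the sets $[v]$ and $[e]$ commute. Since $F$ is normal, conjugation by any element of $[t_i]$ maps $[v]$ onto $[t_ivt_i^{-1}]$. Therefore
$$[t_i][v]=[t_ivt_i^{-1}][t_i]=[t_i][t_ivt_i^{-1}].$$
It follows that the set $P(v)=[t_1]\cdots[t_k][v]$ is unchanged when $v$ is conjugated by an element of $\langle t_1,\dots,t_k\rangle$.

If $h=1$ in $G$, then $h$ is a product of elements $a\varrho^{\pm1}a^{-1}$ with $a\in H$. Since $(a,a)(1,\varrho)(a,a)^{-1}=(1,a\varrho a^{-1})$, we have $\lambda\in\langle t_1,\dots,t_k\rangle$. The left side of (2) lies in $P(\lambda g\lambda^{-1})=P(g)$, so (2) is solvable.

For necessity, we construct a nearly additive function on $F$ that is invariant under the $t_i$.

*Tails.* The squares $D$ and $-D$ meet only at $0$. Hence $F=A*A'$, where $A$ and $A'$ are the fundamental groups of the two punctured squares. Filling in $z$ gives a homomorphism $A\to H$, namely $a\mapsto\bar a=\ell^{-1}a\ell$, with $\bar\beta=1$.

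Call an element $a\beta a^{-1}$ with $a\in A$ a *lasso*, and define its *tail* as $\tau(a\beta a^{-1})=\bar a$. The tail is well defined because $\beta$ belongs to a free basis of $A$ and so has centralizer $\langle\beta\rangle$. The inverse of a lasso is not a lasso, since its winding number around $z$ has the opposite sign. Define lassos and tails in $A'$ by symmetry.

Let $t=\iota(\eta,\eta')$. Extend this motion to an isotopy $\phi_s$ of the plane, starting at the identity and supported in the interiors of the squares. Choose it to fix $S\cup-S$ and to translate small discs around the two moving points.

For a loop $v$ in $F$, the map $(s,s')\mapsto(\phi_s(c^0),\phi_s(v(s')))$ shows that $t^{-1}vt=\phi_1\circ v$. Thus conjugation by $t$ preserves $A$ and $A'$ and permutes the lassos of each.

If a lasso approaches $z$ along a path $\ell'$, its tail is $\ell^{-1}\ell'$. The map $(s,s')\mapsto\phi_s(\ell'(s'))$ shows that $\phi_1\circ\ell'$ is homotopic to $\ell'\eta$ in $D\setminus S$. Consequently, lassos $v\in A$ and $v'\in A'$ satisfy
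$$\tau(t^{-1}vt)=\tau(v)\eta,\qquad\tau(t^{-1}v't)=\tau(v')\eta'.\tag{4}$$

*Counting function.* Call an ordered pair $(v,v')$ *matched* if $v\in A$ and $v'\in A'$ are lassos whose tails are equal in $G$. Each $x\in F$ is uniquely a product of nontrivial *syllables* that alternate between $A$ and $A'$. Let $M(x)$ count its matched pairs of consecutive syllables, and put
$$q(x)=M(x)-M(x^{-1}).$$
The two components of each Mihailova generator are equal in $G$. By (4), $q$ is therefore invariant under conjugation by every $t_i$. Moreover,
$$|q(xx')-q(x)-q(x')|\le6.\tag{5}$$

To see this, note that each consecutive pair of syllables contributes $-1$, $0$, or $1$ to $q$. Write $x=x_0e$ and $x'=e^{-1}x_0'$, where $e$ is the longest string of whole syllables that cancels. These two splittings cause an error of at most $1$ each, and $q(e)+q(e^{-1})=0$. Joining $x_0$ and $x_0'$ either creates at most one pair or merges two syllables into a nontrivial one. A merger changes at most two pairs, so the further error is at most $4$. This proves (5).

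*Necessity.* Suppose that $h\ne1$ in $G$. We have $q(g)=N$. By (4), $\lambda g\lambda^{-1}$ alternates between lassos with tails $1$ and $h^{-1}$, so $q(\lambda g\lambda^{-1})=0$.

Put $T_0=1$ and $T_i=t_1\cdots t_i$, and write $x^{(i)}=T_ixT_i^{-1}$. Multiplying (2) on the right by $T_k^{-1}$ gives
$$(\lambda g\lambda^{-1})^{(k)}=\Big(\prod_{i=1}^kx_i^{(i-1)}\big(x_i^{(i)}\big)^{-1}\Big)\;x_{k+1}^{(k)}\,g^{(k)}\,\big(x_{k+1}^{(k)}\big)^{-1}.$$
The right side has $2k+3$ factors in $F$, whose $q$-values sum to $N$. The left side has $q$-value $0$. By (5), $N\le6(2k+2)$, which contradicts $N=12k+13$. ∎

### D. Proof of Lemma 3

We first take $d=m=2$.

*Moving points.* Let $X$ be $[0,2k+3]\times[0,3]$ with the open windows $(2i-1,2i)\times(1,2)$ removed, for $i=1,\dots,k+1$. Parametrize all loops by $[0,1]$, and define $c:X\to\mathrm{Conf}_\nu$ as follows.

- On $[2i-1,2i]\times[2,3]$ with $i\le k$, perform the motion $t_i$ with time $w_1-(2i-1)$.
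- On $[2k+2,2k+3]\times[0,3]$, perform the motion $\lambda$ with time $w_1-(2k+2)$.
- Elsewhere, put $c=c^0$.

Each of the listed rectangles meets the closure of the rest of $X$ only along vertical sides, where the points are at rest. Hence $c$ is continuous and piecewise linear.

Define $b:\partial X\to[-1,1]^2$ to be $0$ except on two sides. These are the top of window $k+1$, traversed rightward, and the right side of the outer rectangle, traversed downward. On each of them, $b$ follows a rational polygonal loop that represents $g$.

Traverse every boundary component clockwise from its lower left corner. Under $(c,b)$, window $i\le k$ gives $t_i$, window $k+1$ gives $g$, and the outer boundary gives $t_1\cdots t_k\lambda g\lambda^{-1}$.

Let $e_i$ be the segment from $(0,0)$ to the corner $(2i-1,1)$ of window $i$. The points are at rest on these segments. The space $X$ is obtained from $\partial X\cup\bigcup_ie_i$ by attaching one disc. This disc identifies the outer loop with the ordered product of the window loops, each reached along its $e_i$.

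*The obstacle.* Let $\sigma:\mathbb R\to\mathbb R$ equal $j$ on $[j-\frac14,j+\frac14]$ for each integer $j$, and be linear in between. Apply it coordinatewise. It is 2-Lipschitz and maps the $\frac14$-neighborhood of each closed unit grid square or edge into that square or edge.

Using (F1), find a rational $\mu\in(0,\frac14)$ such that the points $c_j(w)$ stay at least $3\mu$ from each other, from $0$, and, on $\partial X$, from $b(w)$. Find also a rational Lipschitz bound $\Lambda\ge1$ for $b$ and all $c_j$. Set $R=2k+6$, $\delta=\mu/(3\Lambda)$, and
$$\begin{aligned}Z={}&\{(w,c_j(\sigma w)):w\in X,\ j\le\nu\}\\&\cup\{(w,u)\in\partial X\times[-3,3]^2:\|u-b(\sigma w)\|\ge\mu\}.\end{aligned}$$

We claim that $(w,u)$ is at distance at least $\delta$ from $Z$ whenever
$$\begin{aligned}\sigma w\in X&\ \Rightarrow\ \|u-c_j(\sigma w)\|\ge\mu\ \text{ for all }j,\\ \sigma w\in\partial X&\ \Rightarrow\ u=b(\sigma w).\end{aligned}\tag{6}$$
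Suppose that some $(w',u')\in Z$ is closer than $\delta$. If it belongs to the first part of $Z$, then $\sigma w\in X$ and $\|u-c_j(\sigma w)\|<\delta+2\Lambda\delta\le\mu$ for some $j$. If it belongs to the second part, then $\sigma w\in\partial X$, so $u=b(\sigma w)$ and $\|u'-b(\sigma w')\|<\mu$. Both conclusions are contradictions.

*Property 3.* Take $u=b(\sigma w)$ if $\sigma w\in\partial X$, and $u=0$ otherwise. This choice satisfies (6).

*Property 1.* Take a solution of (2) from Lemma 2. Define $\pi_0=b$ on $\partial X$, and let $\pi_0$ traverse a loop representing $x_i$ on $e_i$. By (2), $(c,\pi_0)$ maps the boundary of the remaining disc to a null-homotopic loop in $\mathrm{Conf}_{\nu+1}$.

The bundle in (F4), pulled back by $c$ to this disc, is trivial. In a trivialization, the boundary values form a loop in the fiber. This loop is null-homotopic in the fiber because $F$ embeds in $E$. Hence $\pi_0$ extends to $X$ with $\pi_0(w)\ne c_j(w)$ for all $j$.

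Project its values onto $[-2,2]^2$. Then push any value within $\mu$ of some $c_j(w)$ radially out to distance $\mu$. The discs involved are disjoint and lie inside the square, so both operations are continuous. Neither changes the values on $\partial X$.

By Tietze's theorem, the result extends to a continuous map $\hat\pi:\mathbb R^2\to[-2,2]^2$. The graph of $\hat\pi\circ\sigma$ satisfies (6).

*Property 2.* Suppose that the graph of a continuous map $\pi:X\to[-3,3]^2$ misses $Z$. Then $\pi$ avoids every $c_j\circ\sigma$, and $\|\pi-b\circ\sigma\|<\mu$ on $\partial X$. The function $b\circ\sigma$ is also defined near $\partial X$, and the inequality persists in a smaller neighborhood.

Use a cutoff function in that neighborhood to interpolate linearly from $\pi$ to $b\circ\sigma$. The interpolated values remain within $\mu$ of $b\circ\sigma$ and so avoid the moving points. We may therefore assume that $\pi=b\circ\sigma$ on $\partial X$.

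Now $(c\circ\sigma,\pi)$ maps $X$ into $\mathrm{Conf}_{\nu+1}$. Its boundary loops are reparametrizations of those of $(c,b)$. On $e_i$ we have $c\circ\sigma=c^0$, so $e_i$ maps to an element $x_i\in F$. The relation between the outer loop and the window loops gives (2). By Lemma 2, $h=1$ in $G$.

*Higher dimensions.* Use the points with $(w_1,w_2,u_1,u_2)\in Z$, $w_3=\dots=w_d=0$, and $u\in[-3,3]^m$. For Properties 1 and 3, ignore the extra inputs and set the extra outputs to zero. For Property 2, restrict to the first two inputs and project onto the first two outputs. ∎

### E. Proof of Theorem 2

Given $h$, compute $R$, $\delta$, and $Z$ by Lemma 3, and set $s_0=\delta/(C+2)$. Take a rational grid that comes within $s_0$ of every point of $\mathbb R^\kappa$. Using (F1), list its points $\xi_1,\dots,\xi_L$ that lie within $s_0$ of $Z$. Their $s_0$-balls cover $Z$. Any point at distance at least $\delta$ from $Z$ is farther than $Cs_0$ from all of them.

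Put
$$n=\kappa+1+L,\qquad\eta=\frac{\rho}{(R+1)f(n)} .$$
Apply Lemma 1 to the points $\eta\xi_l\in Q$, with $s=\eta s_0$ and limits $|u_i|\le3\eta$. The resulting network has $n$ buses. Every point of $\eta Z$ is infeasible. Every point of $Q$ with all $|u_i|\le2\eta$ and distance at least $\eta\delta$ from $\eta Z$ is strictly feasible.

If $h=1$ in $G$, let $\pi$ be the map from Property 1 of Lemma 3. Then $w\mapsto\eta\pi(w/\eta)$ is strictly feasible on $\mathcal W(\rho)$, which is case (a).

If $h\ne1$ in $G$, note that $\rho/f(n)\ge\eta R$. By Property 2, the graph of any policy on $\mathcal W(\rho/f(n))$ that respects the limits on $u$ meets $\eta Z$. This is case (b).

Property 3 gives the promise in both cases. An algorithm that distinguished them would therefore contradict (F3). ∎

### F. Proof of Theorem 3

For $\gamma=0$, the question is a first-order sentence. Assume that $\gamma>0$.

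*One uncertain injection.* Use (F2) to compute points $w_0<\dots<w_J$, starting and ending at the endpoints of $\mathcal W(\gamma)$, such that $\Omega^\circ$ is a product over each $(w_{i-1},w_i)$. Let $\Omega_i=\Omega^\circ\cap([w_{i-1},w_i]\times\mathbb R^m)$.

We claim that a strictly feasible policy exists exactly when there are $u_0,\dots,u_J$ such that $(w_{i-1},u_{i-1})$ and $(w_i,u_i)$ lie in the same component of $\Omega_i$ for each $i$. This condition is decidable by (F1), and it is clearly necessary.

For sufficiency, note that $\Omega^\circ$ is open. Each component of $\Omega_i$ is therefore a manifold with boundary and has connected interior. For small $\epsilon$, the constant dispatches $u_{i-1}$ and $u_i$ remain strictly feasible within $\epsilon$ of their endpoints.

The points $(w_{i-1}+\epsilon,u_{i-1})$ and $(w_i-\epsilon,u_i)$ thus lie in one component of the product $(w_{i-1},w_i)\times Y$. Join their $Y$-coordinates by a path, and traverse it as $w$ increases. These pieces concatenate to a strictly feasible policy.

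*One free setpoint.* A cylindrical decomposition partitions $\mathcal W(\gamma)$ into finitely many connected cells. Over each cell, $\Omega^\circ$ is a finite union of disjoint bands between continuous functions, and the fibers of these bands are the components of the fibers of $\Omega^\circ$.

Select one band over each cell, and call their union $B$. We claim that a strictly feasible policy exists exactly when some selection makes $B$ open in $\mathcal W(\gamma)\times\mathbb R$. There are finitely many selections, so this condition is decidable by (F1).

If $B$ is open, then its fibers are nonempty intervals that satisfy the hypothesis of the gluing argument in Appendix A. That argument gives a policy with graph in $B$.

Conversely, a strictly feasible policy $\pi$ stays in one band over each connected cell and so defines a selection $B$. For $(w,u)\in B$, the vertical segment from $(w,\pi(w))$ to $(w,u)$ is a compact subset of the open set $\Omega^\circ$. By continuity, the corresponding segment for every nearby $(w',u')\in\mathcal W(\gamma)\times\mathbb R$ also lies in $\Omega^\circ$. Hence $(w',u')\in B$, and $B$ is open. ∎

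## References

[1] D. Lee, K. Turitsyn, D. K. Molzahn, and L. A. Roald, "Robust AC optimal power flow with robust convex restriction," arXiv:2005.04835.

[2] D. Lee, H. D. Nguyen, K. Dvijotham, and K. Turitsyn, "Convex restriction of power flow feasibility sets," arXiv:1803.00818.

[3] D. Lee, K. Turitsyn, D. K. Molzahn, and L. A. Roald, "Feasible path identification in optimal power flow with sequential convex restriction," arXiv:1906.09483.

[4] R. Louca and E. Bitar, "Robust AC optimal power flow," arXiv:1706.09019.

[5] T. Mühlpfordt, L. Roald, V. Hagenmeyer, T. Faulwasser, and S. Misra, "Chance-constrained AC optimal power flow: A polynomial chaos approach," *IEEE Trans. Power Syst.*, 2019.

[6] O. Kuryatnikova, B. Ghaddar, and D. K. Molzahn, "Two-stage robust quadratic optimization with equalities and its application to optimal power flow," arXiv:2104.03107.

[7] D. Bertsimas and C. Caramanis, "Finite adaptability in multistage linear optimization," *IEEE Trans. Autom. Control*, 2010.

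[8] D. Bienstock and A. Verma, "Strong NP-hardness of AC power flows feasibility," *Oper. Res. Lett.*, 2019.

[9] J. Thürauf, "Deciding the feasibility of a booking in the European gas market is coNP-hard," *Ann. Oper. Res.*, 2022.

[10] M. Poss, J. Kurtz, M. Goerigk, and D. Henke, "The complexity landscape of robust (integer) linear programming," arXiv:2608.21574.

[11] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek, and U. Wagner, "Extendability of continuous maps is undecidable," arXiv:1302.2370.

[12] P. Franek and M. Krčál, "Robust satisfiability of systems of equations," arXiv:1402.0858.

[13] J. A. Hillman, "Sections of surface bundles," arXiv:1309.3803; L. Chen, "Section problems for configuration spaces of surfaces," arXiv:1708.07921.

[14] K. A. Mihailova, "The occurrence problem for direct products of groups," *Dokl. Akad. Nauk SSSR*, 1958; T. A. Makanina, "The occurrence problem for the braid group $B_{n+1}$ with $n+1\ge5$," *Mat. Zametki*, 1981.

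[15] R. Brooks, "Some remarks on bounded cohomology," in *Riemann Surfaces and Related Topics*, 1981; B. Karlhofer, "Aut-invariant quasimorphisms on free products," arXiv:2103.01354.

[16] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[17] P. S. Novikov, "On the algorithmic unsolvability of the word problem in group theory," *Trudy Mat. Inst. Steklov*, 1955; W. W. Boone, "The word problem," *Ann. of Math.*, 1959.

[18] E. Fadell and L. Neuwirth, "Configuration spaces," *Math. Scand.*, 1962.

[19] F. Dörfler and F. Bullo, "Kron reduction of graphs with applications to electrical networks," *IEEE Trans. Circuits Syst. I*, 2013.

[20] F. E. Browder, "The fixed point theory of multi-valued mappings in topological vector spaces," *Math. Ann.*, 1968.
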